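\documentclass[10pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SubOpt}{\mathrm{SubOpt}}
\newcommand{\ncal}{n_{\mathrm{cal}}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\mad}{m^\star_{\mathrm{ad}}}
\newcommand{\mna}{m^\star_{\mathrm{na}}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE The Price of Adaptive Logging in Offline Assortment Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study offline assortment optimization when the historical assortments were chosen in response to earlier sales. Under the multinomial logit (MNL) model, \citet{han2025} showed that $\widetilde O(\eps^{-2})$ appearances of each optimal item suffice to learn an $\eps$-optimal assortment, even from such a log and for any number $N$ of products. We determine what replaces this guarantee in smooth additive random utility models, which include probit, mixed logit and nested logit. For exchangeable models and a fixed assortment size, the necessary and sufficient coverage takes three values up to logarithmic factors. It is $\eps^{-2}$ for MNL. It is $\eps^{-2}+N\eps^{-2/3}$ for every other known noise law. It is $N\eps^{-2}$ as soon as the law has an unknown identifiable parameter, even if the log contains equally many comparisons that identify this parameter. For non-adaptive logs, the answer in both non-logit cases is $\eps^{-2}+N$. Thus MNL is the only such model in which adaptive logging is free. The upper bounds do not require exchangeability.
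\end{abstract}

\section{Introduction}

A seller who wants to choose an assortment from historical data rarely has the output of a designed experiment. Products are introduced, watched for a while, and then kept or delisted. These decisions depend on the sales record and on knowledge of product quality that is not written in the log. We call such a log \emph{adaptive}.

For the MNL model, \citet{han2025} identified the data requirement as \emph{optimal item coverage}: each item of the optimal assortment must have been offered often enough. Their guarantee allows adaptive logs and depends only logarithmically on the size of the catalog. It rests on a special property of MNL, namely that the odds of an item against the outside option do not depend on the other items on display. The models used to capture richer substitution give up this property, and they usually have further unknown parameters, such as the dissimilarity of a nest. For these models, the existing offline guarantee assumes i.i.d.\ data that contain the optimal assortment itself \citep{dong2025}. This leads to the question of this paper:

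\begin{center}
\textit{How much coverage must an adaptively collected log provide\\ when customers do not follow the MNL model?}
\end{center}

We answer it for smooth additive random utility models. We say that a log has coverage $m$ if every optimal item appears at least $m$ times. If the noise law has unknown parameters, we also require $m$ disjoint groups of rounds that identify them. In nested logit with one nest, such a group is an assortment together with a nonempty proper subset of it.

\paragraph{Sufficiency.} We give pessimistic algorithms whose sub-optimality gap at coverage $m$ is
\[
\begin{cases}
\widetilde O\big(m^{-1/2}+(N/m)^{3/2}\big) & \text{adaptive log, known noise law},\\
\widetilde O\big((N/m)^{1/2}\big) & \text{adaptive log, unknown noise parameters},\\
\widetilde O\big(m^{-1/2}\big)\ \text{ once } m\ge \widetilde O(N) & \text{non-adaptive log, in either case}.
\end{cases}
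\]
The noise may be correlated across items, and no assortment needs to be repeated. In the standard models the hidden constants are polynomial in the assortment size $K$. The first bound comes from a new sequential estimator that tracks its own bias as a quadratic polynomial and cancels it with later observations.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
 & Noise law & Non-adaptive log & Adaptive log\\ \hline
\citet{han2025} & MNL & $\widetilde\Theta(\eps^{-2})$ & $\widetilde\Theta(\eps^{-2})$\\ \hline
This work & any other known law & $\widetilde\Theta(\eps^{-2}+N)$ & $\widetilde\Theta(\eps^{-2}+N\eps^{-2/3})$\\ \hline
This work & unknown identifiable parameter & $\widetilde\Theta(\eps^{-2}+N)$ & $\widetilde\Theta(N\eps^{-2})$\\ \hline
\end{tabular}
\caption{Coverage that is necessary and sufficient for an $\eps$-optimal assortment, for a fixed smooth exchangeable model and a fixed $K\ge2$.}
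\label{tab}
\end{table}

\paragraph{Necessity.} All three bounds are tight up to logarithmic factors, and this holds for \emph{every} smooth exchangeable model other than MNL (Table~\ref{tab}). The proofs construct two markets with different optimal assortments, together with delisting rules under which their logs have exactly the same distribution. The results have three practical consequences.
\begin{enumerate}
\item The optimal assortment need not have been offered, even under probit, mixed logit or nested logit, and even if the log is adaptive.
\item Outside MNL, counts do not determine the value of a log. With a known noise law, the rate $m^{-1/2}$ begins at $m\approx N$ for a planned log and at $m\approx N^{3/2}$ for an adaptive one.
\item Substitution parameters are best learned from planned variation. Learning them from adaptive variation can multiply the data requirement by $N$.
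\end{enumerate}

\section{Related Work}

\paragraph{Offline Assortment Optimization.} \citet{dong2023,dong2025} apply pessimism \citep{jin2021} to a likelihood confidence set and require coverage of the whole optimal assortment. The item coverage condition of \citet{han2025} has been extended to robust objectives \citep{lu2026} and to contextual MNL with prices \citep{zhang2026}. The confidence region in the latter assumes that choices are independent given the entire design. \citet{yu2026} study the identification of nested logit from designed assortments.

\paragraph{Incidental Parameters.} Outside MNL, the utilities of the items displayed beside an optimal item are incidental parameters in the sense of \citet{neyman1948}. The special role of the logit has precedents in \citet{yellott1977} and, for binary panels, in \citet{chamberlain2010}. Our non-adaptive estimator follows the idea of higher-order bias correction with sample splitting \citep{robins2008,dhaene2023,bjw2024}. The closest of these is \citet{bjw2024}, who correct to any fixed order. We let the order grow and allow an arbitrary pattern of overlap between assortments.

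\paragraph{Adaptively Collected Data.} In linear regression, adaptivity can inflate the error of one coordinate by the square root of the dimension \citep{khamaru2021,lin2023}. Our $N\eps^{-2}$ bound is an analogue of this fact, obtained by a different mechanism. \citet{bdg2023} show that feedback can destroy point identification in short binary panels. The linear part of our sequential estimator resembles the online debiasing of \citet{deshpande2018}. We are not aware of a precedent for the intermediate rate $(N/m)^{3/2}$.

\section{Problem Formulation}

\paragraph{Assortment Optimization with Additive Random Utilities.} An assortment is a set $S\subseteq[N]$ with $|S|\le K$. A customer chooses the $j\in S\cup\{0\}$ that maximizes $u_j+\xi_j$, where $u_0=0$ and ties have probability zero. The utilities $u\in[-B,B]^N$ are unknown. The law of the noise vector $\xi$ is known up to a parameter $\beta$ in a closed box $\mathcal B\subset\R^d$ with nonempty interior. The case $d=0$ is that of a known law. Write $\theta=(u,\beta)\in\Theta=[-B,B]^N\times\mathcal B$. Let $p_j(S;\theta)$ be the choice probabilities and $p(S;\theta)=(p_j(S;\theta))_{j\in S}$. For known revenues $r_j\in[0,1]$, put
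\[
R(S;\theta)=\sum_{j\in S}r_jp_j(S;\theta),\qquad \SubOpt(S)=\max_{|S'|\le K}R(S';\theta)-R(S;\theta).
\]
We write $\partial_l$ for $\partial/\partial u_l$ and use three standard facts \citep{mcfadden1981}. Removing an item does not lower the probability of any other option. We have $\partial_lp_j\le0$ for $l\ne j$. Finally $\partial_lp_j=\partial_jp_l$, because $p$ is the gradient of the expected surplus.

\begin{assumption}\label{ass}
There is $\Lambda\ge\max\{2,K,d\}$ with $\Theta\subseteq[-\Lambda,\Lambda]^{N+d}$ such that the following hold for every assortment $S$ and $j\in S$.
\begin{itemize}
\item[(i)] For each $\beta$, $p_j(S;\cdot,\beta)$ is real analytic on $\R^S$. Around each point of $\Theta$, $p_j(S;\cdot)$ extends holomorphically to the polydisc of radius $1/\Lambda$, with modulus at most $\Lambda$.
\item[(ii)] $\sum_{l\in S}\partial_lp_j(S;\theta)\ge1/\Lambda$ on $\Theta$.
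\end{itemize}
\end{assumption}

Condition (ii) says that every item gains share when the outside option becomes worse. It implies that all choice probabilities, including $p_0$, are positive when $u\in(-B,B)^N$. The assumption is in force throughout.

We call the model \emph{exchangeable} if, for each $\beta$, the noise comes from a sequence $(\xi_0,\xi_1,\dots)$ whose law is invariant under permutations of the product indices $1,2,\dots$. An exchangeable law \emph{is MNL} if $p_j(S;u)=v(u_j)/(1+\sum_{l\in S}v(u_l))$ for all $|S|\le K$, where $v(x)=e^{\alpha_0+\alpha_1x}$.

\paragraph{Offline Learning from Adaptive Logs.} The data are $\{(S_k,i_k)\}_{k=1}^n$, and we put $y_{kj}=\mathbf 1\{i_k=j\}$. In an \emph{adaptive} log, $i_k$ follows the choice model given $S_k$ and the past. The rule that selects $S_k$ is unknown to the learner. It may use the past, its own randomness and knowledge of $\theta$. In a \emph{non-adaptive} log, the choices are independent and follow the model given all of $S_1,\dots,S_n$.

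Let $n_i=\sum_k\mathbf 1\{i\in S_k\}$. When $d\ge1$, these counts alone are not enough (Section~\ref{sec:unknown}), and the log must also reveal $\beta$. A \emph{calibration group} is a set of at most $\Lambda$ distinct assortments $A_1,\dots,A_g$ such that
\begin{equation}\label{eq:cal}
\|\beta-\beta'\|_\infty\le\Lambda\max_{t\le g}\|p(A_t;\theta)-p(A_t;\theta')\|_\infty\qquad\text{for all }\theta,\theta'\in\Theta .
\end{equation}
We call $\beta$ \emph{identifiable} if a calibration group exists. Let $\ncal$ be the largest number of disjoint sets of rounds that each form a calibration group, with $\ncal=\infty$ if $d=0$. The \emph{coverage} of an assortment is
\[
\cov(S)=\min\Big\{\ncal,\ \min_{i\in S}n_i\Big\}.
\]
Let $\mad(N,\eps)$ be the least $m$ for which some algorithm $\widehat S$ satisfies
\[
\mathbb P\big(\SubOpt(\widehat S)>\eps\ \text{ and }\ \cov(S^\star)\ge m\text{ for some optimal }S^\star\big)\le1/4
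\]
for all $\theta$, all revenues and all adaptive logs. Define $\mna(N,\eps)\le\mad(N,\eps)$ in the same way for non-adaptive logs.

The standard models fit this framework. The proof is in Appendix~\ref{app:examples}.

\begin{proposition}\label{prop:examples}
Fix $B$. Assumption~\ref{ass} holds with $\Lambda$ polynomial in $K$ and $d$, and independent of $N$, in the following models.
\begin{itemize}
\item[(a)] Probit with a known covariance matrix that has bounded diagonal and eigenvalues bounded away from zero.
\item[(b)] Mixed logit, where $\xi$ is i.i.d.\ Gumbel plus an independent vector $W$ of known law with uniformly sub-exponential coordinates.
\item[(c)] Nested logit with $d$ known nests of products and unknown dissimilarities in $[\beta_{\min},1]$, where $\beta_{\min}>0$ is fixed. One obtains a calibration group by taking, for each nest $G$, two assortments with $\emptyset\ne S'\cap G\subsetneq S\cap G$.
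\end{itemize}
\end{proposition}

\section{Algorithms and Theoretical Results}

\subsection{Pessimistic Sequential Debiasing}\label{sec:alg}

We describe the main algorithm, for adaptive logs and a known law. The other two cases use the same pessimistic step with different estimators, given in Appendix~\ref{app:upper}. Fix an accuracy $\eps\in(0,1)$ and a failure probability $\delta\in(0,1)$, and put $L=\log(2\Lambda N/(\eps\delta))$. Each $u_i$ is estimated separately from the rounds that contain $i$.

\paragraph{Warm Start.} We first find rough utilities by a stochastic version of the share-matching iteration of \citet{blp1995}. Every item $j$ starts with estimate $\bar u_j=0$ at level $0$, and it is \emph{mature} once it reaches level $M$. A round that contains an immature item is \emph{absorbed} as follows. Choose an item $j$ of lowest level in $S_k$ and record the residual $y_{kj}-p_j(S_k;\bar u,\bar\beta)$ for $j$. When $j$ has collected $t$ residuals, add $\Lambda^{-2}$ times their mean to $\bar u_j$ and project onto $[-B,B]$. Then discard these residuals and raise the level of $j$ by one. Here $\bar\beta\in\mathcal B$ is a fixed input, which is absent when $d=0$.

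\begin{lemma}\label{lem:warm}
Let $\eta\in(0,1)$, $M=\lceil\Lambda^3\log(2\Lambda/\eta)\rceil$ and $t=\lceil8\Lambda^2\eta^{-2}\log(6N^2M/\delta)\rceil$. Suppose $\|\bar\beta-\beta\|_\infty\le\eta/(4\Lambda^4)$. Then at most $NMt$ rounds are absorbed. With probability at least $1-\delta/(3N)$, every mature item satisfies $|\bar u_j-u_j|\le\eta$.
\end{lemma}

\paragraph{Sequential Debiasing.} Estimates of mature items never change. Put $\Delta=u-\bar u$. For a round with only mature items, let $J_k$ be the Jacobian of $p(S_k;\cdot)$ at $\bar u$ and set
\[
z_k=J_k^{-1}\big((y_{kj})_{j\in S_k}-p(S_k;\bar u)\big),
\]
padded with zeros to a vector in $\R^N$. For $j\in S_k$, the conditional mean of $z_{kj}$ is $\Delta_j+\Delta^\top H_{kj}\Delta$ up to third-order terms. The symmetric matrix $H_{kj}$ is half the Hessian of $(J_k^{-1}p(S_k;\cdot))_j$ at $\bar u$, so it is known.

Averaging $z_{ki}$ therefore leaves a bias that is quadratic in the errors of the other items. Later rounds can be used to cancel it, but those corrections have biases of their own, and the logger may delist an item at any time. Algorithm~\ref{alg} stores the outstanding bias as a polynomial $b^\top x+x^\top Qx$. Each time an item appears, it cancels a small fraction $\gamma$ of the terms that involve this item. Below, $\Gamma=\Lambda^{O(1)}$ is the constant of Lemma~\ref{lem:lin} and $\Pi_k$ is the coordinate projection onto $S_k$.

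\begin{algorithm}[h]
\caption{Sequential debiasing for item $i$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\eta=\eps^{1/3}\Gamma^{-7}$, $\gamma=1/(\Gamma^{22}L)$, $m_0=\lceil\Gamma^{22}L(\eps^{-2}+N\eps^{-2/3})\rceil$ and $(c_0,b_0,Q_0)=(0,0,0)$.
\STATE Read the rounds that contain $i$ in order. Absorb those that contain an immature item. Number the first $m_0$ of the others $k=1,\dots,m_0$.
\FOR{$k=1,\dots,m_0$}
\STATE $a_k\leftarrow e_i+\gamma\Pi_kb_{k-1}$
\STATE $c_k\leftarrow c_{k-1}+a_k^\top z_k$
\STATE $b_k\leftarrow b_{k-1}-\gamma\Pi_kb_{k-1}+2\gamma Q_{k-1}z_k$
\STATE $Q_k\leftarrow Q_{k-1}-\gamma(\Pi_kQ_{k-1}+Q_{k-1}\Pi_k)-\sum_{j\in S_k}a_{kj}H_{kj}$
\ENDFOR
\STATE Output $\widehat u_i=\bar u_i+c_{m_0}/m_0$.
\end{algorithmic}
\end{algorithm}

\paragraph{Pessimistic Assortment Optimization.} For $h=1,2,\dots$, run the estimator with accuracy $2^{-h}$ and failure probability $\delta2^{-h}$. Let $I_h$ be the set of items with enough coverage for this run, and let $\widehat\theta_h$ collect the estimates, projected onto the parameter box. Only finitely many $I_h$ are nonempty. Output the assortment $\widehat S$ that attains
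\begin{equation}\label{eq:pess}
\max_{h:\,I_h\neq\emptyset}\ \max_{S\subseteq I_h,\,|S|\le K}\ \big\{R(S;\widehat\theta_h)-\Lambda^52^{-h}\big\},
\end{equation}
or the empty assortment if every $I_h$ is empty. The resulting algorithm needs neither $\eps$ nor the coverage of $S^\star$ as input.

\subsection{Theoretical Results}

In the upper bounds, $C=\Lambda^{O(1)}$ with an absolute exponent. In the lower bounds, $c>0$ depends on the model and on $K$, but not on $N$ or $\eps$.

\begin{theorem}[Sub-Optimality Gap for Adaptive Logs]\label{thm:ad}
There is an algorithm with the following property for every adaptive log. With probability at least $1-\delta$, we have $R(\widehat S;\theta)\ge R(S;\theta)-\eps$ for every assortment $S$ and every $\eps\in(0,1)$ such that
\[
\cov(S)\ge
\begin{cases}
CL^2\,(\eps^{-2}+N\eps^{-2/3}) & \text{if } d=0,\\
CL\,N\eps^{-2} & \text{if } d\ge1 .
\end{cases}
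\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

Algorithm~\ref{alg} corrects only the second-order bias, so one might expect higher-order corrections to do better in an analytic model. They cannot.

\begin{theorem}[Lower Bound for Adaptive Logs]\label{thm:adlow}
Fix an exchangeable model and $K\ge2$. The following hold for all $N\ge1/c$ and $\eps\le c$.
\begin{itemize}
\item[(a)] If $d=0$ and the law is not MNL, then $\mad(N,\eps)\ge c\,(\eps^{-2}+N\eps^{-2/3})$.
\item[(b)] If $d\ge1$ and $\beta$ is identifiable, then $\mad(N,\eps)\ge c\,N\eps^{-2}$.
\end{itemize}
\end{theorem}
\begin{proof} See Section~\ref{sec:lower}. \end{proof}

Part (a) covers i.i.d.\ probit, and part (b) covers nested logit with one nest. The next theorem shows that adaptivity is responsible for the factors $\eps^{-2/3}$ and $\eps^{-2}$ that multiply $N$.

\begin{theorem}[Non-Adaptive Logs]\label{thm:na}
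For non-adaptive logs and any $d\ge0$, the conclusion of Theorem~\ref{thm:ad} can be achieved under the condition $\cov(S)\ge CL^2(\eps^{-2}+N)$. In both cases of Theorem~\ref{thm:adlow}, $\mna(N,\eps)\ge c\,(\eps^{-2}+N)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper} for the upper bound and Section~\ref{sec:lower} for the lower bound. \end{proof}

These theorems give the last two rows of Table~\ref{tab}. The first row is due to \citet{han2025}. In our notation, $y_{ki}-v(u_i)y_{k0}$ is a bounded martingale difference under MNL, so $O(L\eps^{-2})$ rounds containing $i$ determine $u_i$ to accuracy $\eps$.

\section{Proof of Lower Bound Results}\label{sec:lower}

In this section the model is exchangeable, and $O(\cdot)$ hides constants that depend on the model and on $K$. Logs of random length are padded with empty assortments.

\subsection{Reduction to Testing}

In every construction, items $1,\dots,K+1$ have revenue $1$ and all other items have revenue $0$. A \emph{hypothesis} is a distribution over pairs consisting of a parameter and a logging rule.

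\begin{lemma}\label{lem:test}
Suppose that $u_2=\dots=u_{K+1}$ under two hypotheses $\mathsf H_0$ and $\mathsf H_1$, that $u_1\le u_2-2\Lambda\eps$ under $\mathsf H_0$, and that $u_1\ge u_2+2\Lambda\eps$ under $\mathsf H_1$. Suppose that the laws of the two logs are within total variation $1/4$. If the event $\mathcal E=\{\ncal,n_1,\dots,n_{K+1}\ge m\}$ has probability at least $7/8$ under $\mathsf H_0$, then $\mad>m$. If the logs are also non-adaptive, then $\mna>m$.
\end{lemma}
\begin{proof}
Revenue does not decrease when we remove the zero-revenue items of an assortment and then add unit-revenue items. Hence some $K$-subset of $[K+1]$ is optimal. On such a subset $R=\sum_jp_j$, and $\partial_1R=\sum_j\partial_jp_1\ge1/\Lambda$ if it contains item $1$. By exchangeability, including item $1$ loses at least $2\eps$ under $\mathsf H_0$, and omitting it loses at least $2\eps$ under $\mathsf H_1$. Moreover,
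\[
\mathbb P_0(\mathcal E,\,1\in\widehat S)+\mathbb P_1(\mathcal E,\,1\notin\widehat S)\ge7/8-1/4>1/2 .
\]
One of the two terms exceeds $1/4$, and then it does so for some fixed parameter and logging rule.
\end{proof}

For the term $\eps^{-2}$, fix $\beta$, let $u_1=\mp2\Lambda\eps$, and set all other utilities to $0$. Show each of $1,\dots,K+1$ alone $m$ times. If $d\ge1$, also show a calibration group of zero-revenue items $m$ times. The KL divergence between the logs is $O(m\eps^2)$. Pinsker's inequality and Lemma~\ref{lem:test} give $\mna\ge c\eps^{-2}$.

\subsection{Construction of Hard Instances for a Known Law}

Fix a noise law. For $2\le s\le K$, let $P(a,w)\in\R^s$ be the vector of purchase probabilities on the assortment $[s]$, where item $1$ has utility $a$ and the others have utilities $w\in\R^{s-1}$. We first show that the surface $w\mapsto P(a,w)$ is curved somewhere unless the law is MNL.

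\begin{lemma}\label{lem:curv}
If the law is not MNL, there are $s\in\{2,\dots,K\}$, $(a,w)\in(-B,B)^s$ and a direction $\phi\in\R^{s-1}$ such that $\partial_{w_1}P,\dots,\partial_{w_{s-1}}P$ and $\partial_\phi^2P$ are linearly independent at $(a,w)$.
\end{lemma}
\begin{proof}
Suppose not, and fix $s$ and $a$. The Jacobian of $P$ is strictly diagonally dominant, so the first derivatives in $w$ span a hyperplane. By polarization, all second derivatives in $w$ lie in it. Its unit normal $\nu$ is therefore constant in $w$, and $\nu^\top P(a,w)$ equals a constant $\zeta$ on the open box. By analyticity this holds for all $w\in\R^{s-1}$.

Sending the utility of item $j\ge2$ to $+\infty$ gives $\nu_j=\zeta$. Hence $(\nu_1-\zeta)p_1=\zeta p_0$. We have $\nu_1\ne\zeta$, since otherwise $\zeta=0$ and $\nu=0$. So $p_1$ is a multiple of $p_0$, with a factor that does not depend on $w$. Sending all of $w$ to $-\infty$ identifies the factor as $v(a):=p_1(\{1\};a)/p_0(\{1\};a)$.

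By exchangeability, $p_j=v(u_j)/(1+\sum_lv(u_l))$ on the open box for all $|S|\le K$. The identity $\partial_2p_1=\partial_1p_2$ shows that $v'/v$ is constant. By analyticity the law is MNL, a contradiction.
\end{proof}

Extend $\phi_1=\phi$ to a basis $\phi_1,\dots,\phi_{s-1}$. Put $\kappa=4\Lambda\eps$ and $\sigma=\kappa^{1/3}$, and define $s+1$ \emph{types}
\[
w^0=w,\qquad w^\tau=w+\sigma\phi_\tau\quad(1\le\tau<s),\qquad w^s=w-\sigma\phi_1 .
\]
Under $\mathsf H_h$, for $h\in\{0,1\}$, let $u_1=a+h\kappa$ and $u_2=\dots=u_{K+1}=a+\kappa/2$. Items $2,\dots,K+1$ are shown alone as often as needed. Divide the zero-revenue items into $G\ge cN$ teams of size $s-1$. Each team receives an independent random type, which gives its utilities, and is shown together with item $1$.

Let $V_h$ be the $(s+1)\times(s+1)$ matrix whose column $\tau$ is the distribution of the outcome, including no purchase, for type $\tau$ under $\mathsf H_h$. Its entries are bounded away from zero and its columns differ by $O(\sigma)$. Writing $V^\tau$ for the columns of $V_0$, the vectors
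\[
V^0,\qquad \sigma^{-1}(V^\tau-V^0)\quad(1\le\tau<s),\qquad \sigma^{-2}(V^1+V^s-2V^0)
\]
converge to a basis as $\sigma\to0$. Indeed, the first has coordinate sum one, while the others have sum zero and have independent limits by Lemma~\ref{lem:curv}. Thus $\|V_0^{-1}\|=O(\sigma^{-2})$. Since $\|V_1-V_0\|=O(\sigma^3)$, the matrix $E=V_1^{-1}V_0-I$ exists and satisfies
\begin{equation}\label{eq:E}
\|E\|=O(\sigma),\qquad \mathbf 1^\top E=0,\qquad V_1(I+E)=V_0 .
\end{equation}
Draw the types from the uniform distribution $\mu_0$ under $\mathsf H_0$, and from $(I+E)\mu_0$ under $\mathsf H_1$. If every team is shown once, the two logs have the same law by \eqref{eq:E}. This proves $\mna\ge cN$ for a known non-MNL law.

\subsection{A Delisting Rule That Keeps the Logs Identical}

We now show each team repeatedly until it is delisted. Let $\mu$ be the posterior of its type under $\mathsf H_0$, given its sales record. We maintain the following invariant:
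\begin{center}
\emph{given the sales record and that the team is still listed, its type has law $\mu$ under $\mathsf H_0$ and $(I+E)\mu$ under $\mathsf H_1$.}
\end{center}
The team is delisted when $\mu$ leaves the set $\mathcal K=\{\mu:\|\mu-\mu_0\|_2\le1/(2s+2)\}$. For small $\sigma$, all the probability vectors below thus have coordinates bounded away from zero.

By the invariant and \eqref{eq:E}, the next outcome $y$ has the same probability $\pi_y=(V_0\mu)_y$ under both hypotheses. Let $D_h$ be the diagonal matrix with entries $V_h(y,\tau)/\pi_y$. The updated posteriors are $\mu'=D_0\mu$ and $\widetilde\mu=D_1(I+E)\mu$. We have $D_h=I+O(\sigma)$ and $D_1-D_0=O(\sigma^3)$, so
\[
\widetilde\mu-(I+E)\mu'=(D_1-D_0)\mu+(D_1-I)E\mu-E(D_0-I)\mu=O(\sigma^2).
\]
Hence $((I+E)\mu')_\tau/\widetilde\mu_\tau\le1+C_1\sigma^2$ for a constant $C_1$. If $\mu'\in\mathcal K$, the logger keeps a team of type $\tau$ with probability
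\[
1-C_1\sigma^2\quad\text{under }\mathsf H_0,\qquad\qquad (1-C_1\sigma^2)\,\frac{((I+E)\mu')_\tau}{\widetilde\mu_\tau}\quad\text{under }\mathsf H_1 .
\]
Both numbers lie in $[0,1]$. Averaged over the type, the team is kept with probability $1-C_1\sigma^2$ under both hypotheses. Conditioning on this event restores the invariant. By induction, the sales record and the delisting time have the same joint law under $\mathsf H_0$ and $\mathsf H_1$.

Finally, delist every team after at most $T=\lfloor c_1\sigma^{-2}\rfloor$ rounds. Under $\mathsf H_0$ the posterior is a martingale with increments $O(\sigma)$. By Doob's inequality, it leaves $\mathcal K$ within $T$ rounds with probability $O(\sigma^2T)$. Random delisting has probability at most $C_1\sigma^2T$. For a small constant $c_1$, each team therefore lasts $T$ rounds with probability at least $1/2$.

Teams are independent, so $n_1\ge GT/4$ with probability at least $1-e^{-G/8}\ge7/8$. Since $T$ is of order $\eps^{-2/3}$, Lemma~\ref{lem:test} proves Theorem~\ref{thm:adlow}(a). \qed

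\subsection{Unknown Noise Parameters}\label{sec:unknown}

Let $A_1,\dots,A_g$ be a calibration group. Fix an interior point $\beta^0\in\mathcal B$ and put $\beta^1=\beta^0+\kappa e_1$, where $\kappa$ is small and is chosen below. Hypothesis $\mathsf H_h$ uses $\beta^h$. By the implicit function theorem, for each $t$ there is a map $\Psi_t$, defined near $u=0$ and smooth in $(u,\kappa)$, that changes only the coordinates in $A_t$ and satisfies
\begin{equation}\label{eq:Psi}
p(A_t;\Psi_t(u),\beta^1)=p(A_t;u,\beta^0),\qquad \Psi_t=\mathrm{id}+O(\kappa)\ \text{ in }C^1 .
\end{equation}

\paragraph{The Optimal Assortment Depends on $\beta$.} Let $\dot\Psi_t$ be the derivative of $\Psi_t(0)$ in $\kappa$ at $\kappa=0$. There are $t,t'$ and $j\in A_t\cap A_{t'}$ with $\omega:=\dot\Psi_{t,j}-\dot\Psi_{t',j}>0$. Otherwise, a single direction $(\dot u,e_1)$ would leave every $p(A_t;\cdot)$ unchanged to first order, contradicting \eqref{eq:cal}.

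Place item $1$ in the position of $j$ in a copy of $A_t$. Place each of $2,\dots,K+1$ in the position of $j$ in its own copy of $A_{t'}$. Fill the other positions with distinct zero-revenue items. Under $\mathsf H_0$, let $u_1=-\omega\kappa/2$ and let the other utilities in these copies be $0$. Under $\mathsf H_1$, apply $\Psi_t$ or $\Psi_{t'}$ to each copy.

By \eqref{eq:Psi}, these assortments can be shown arbitrarily often without distinguishing the hypotheses. Yet $u_1-u_2$ equals $-\omega\kappa/2$ under $\mathsf H_0$ and $\omega\kappa/2+O(\kappa^2)$ under $\mathsf H_1$. The choice $\kappa=8\Lambda\eps/\omega$ gives the gaps required in Lemma~\ref{lem:test}. In particular, no amount of item coverage is sufficient without calibration.

\paragraph{Calibration Groups That Reveal Nothing.} Form $G\ge cN$ disjoint copies of the calibration group from the unused items, and treat the copies independently. In phase $t=1,\dots,g$, the logger shows $A_t$ for $T=\lfloor c_2\kappa^{-2}\rfloor$ rounds. Between phases it may abandon the copy.

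Let $\pi$ be uniform on a small fixed ball around $u=0$. Let $F_t$ be the joint law of $u\sim\pi$ and the outcomes of the first $t$ phases under $\beta^0$, with no abandonment. A map of $u$ acts on such measures by pushing forward the $u$-coordinate. Put $\Phi_t=\Psi_{t+1}^{-1}\circ\Psi_t$. By \eqref{eq:Psi}, $\mathrm{TV}(\pi,\Phi_t\pi)=O(\kappa)$. Changing $u$ by $O(\kappa)$ changes the law of the outcomes by $O(\kappa^2T)$ in KL divergence. Therefore
\[
\mathrm{TV}(F_t,\Phi_tF_t)=O(\kappa+\kappa\sqrt T).
\]

Define sub-probability measures as follows. Let $\nu_1=F_1$ and $\nu_t^-=\min\{\nu_t,\Phi_t\nu_t\}$. Let $\nu_{t+1}$ extend $\nu_t^-$ by $T$ outcomes from $p(A_{t+1};u,\beta^0)$.

Under $\mathsf H_0$, draw $u\sim\pi$ and continue after phase $t$ with probability $d\nu_t^-/d\nu_t$. Under $\mathsf H_1$, draw $u\sim\Psi_1\pi$ and continue with probability $d(\Psi_{t+1}\nu_t^-)/d(\Psi_t\nu_t)$. The latter is at most one, because $\Psi_{t+1}\nu_t^-\le\Psi_{t+1}\Phi_t\nu_t=\Psi_t\nu_t$.

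By induction and \eqref{eq:Psi}, the utilities and outcomes of a copy that completes phase $t$ have measure $\nu_t$ under $\mathsf H_0$ and $\Psi_t\nu_t$ under $\mathsf H_1$. For a copy that then continues, the measures are $\nu_t^-$ and $\Psi_{t+1}\nu_t^-$. In each pair the marginals on outcomes agree. The two logs thus have the same law.

Let $\ell_t$ be one minus the mass of $\nu_t$. Since $\nu_t\le F_t$, we have $\ell_1=0$ and $\ell_{t+1}\le2\ell_t+\mathrm{TV}(F_t,\Phi_tF_t)$. For small $c_2$ and $\eps$ this gives $\ell_g\le1/2$. Every completed copy contributes $T$ calibration groups, so $\ncal\ge GT/4\ge cN\eps^{-2}$ with probability at least $7/8$. Lemma~\ref{lem:test} proves Theorem~\ref{thm:adlow}(b). \qed

\medskip
It remains to prove $\mna\ge cN$ when $d\ge1$. Some $\beta$ gives a non-MNL law. Otherwise every $\Psi_t$ would apply the same scalar map to each coordinate in $A_t$, contradicting $\omega>0$. Use the known-law construction at this $\beta$, and add repetitions of a calibration group on separate zero-revenue items. This completes the lower bound in Theorem~\ref{thm:na}.

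\section{Conclusion}

We have determined, up to logarithmic factors, the coverage needed for offline assortment optimization in smooth exchangeable random utility models. Adaptive logging is free under MNL. It raises the catalog term from $N$ to $N\eps^{-2/3}$ under every other known law, and to $N\eps^{-2}$ when an identifiable noise parameter is unknown.

The results have limits. Utilities are bounded, and the dependence on $K$ is not optimized. Algorithm~\ref{alg} runs in polynomial time given the first two derivatives of the model, but we make no such claim for the other estimators or for the maximization in \eqref{eq:pess}. The adaptive lower bounds use a logger with private knowledge of the utilities. They leave open the case of a known logging rule that uses only the recorded history.

\appendix

\section{Proof of Upper Bound Results}\label{app:upper}

Both upper bound theorems follow from one estimation result.

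\begin{proposition}\label{prop:est}
Fix $\eps,\delta\in(0,1)$. Let $m$ be the coverage threshold in Theorem~\ref{thm:ad} or~\ref{thm:na}, according to the setting, for a suitable $C=\Lambda^{O(1)}$. There is a procedure that returns $\widehat u_i$ for every $i$ with $\cov(\{i\})\ge m$, and returns $\widehat\beta$ if there is such an item. With probability at least $1-\delta$, every returned coordinate has error at most $\eps$.
\end{proposition}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:ad} and~\ref{thm:na}]
By Cauchy's estimate, every first partial derivative of $p_j$ is at most $\Lambda^2$ in modulus. So $R(S;\cdot)$ is $\Lambda^5$-Lipschitz in the sup norm of $(u_S,\beta)$. With probability at least $1-\delta$, all runs $h=1,2,\dots$ succeed. Then each expression in \eqref{eq:pess} lies between $R(S;\theta)-2\Lambda^52^{-h}$ and $R(S;\theta)$. Take the least $h$ with $2\Lambda^52^{-h}\le\eps$. After enlarging $C$ by a fixed power of $\Lambda$, the coverage hypothesis gives $S\subseteq I_h$, and the claim follows.
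\end{proof}

\subsection{Linearization}

By Assumption~\ref{ass}(ii) and $\partial_lp_j\le0$, any average of Jacobians in $u$ is diagonally dominant with margin $1/\Lambda$. Its inverse thus has $\ell_\infty$ operator norm at most $\Lambda$. Consequently, for all $\theta,\theta'\in\Theta$,
\begin{equation}\label{eq:inv}
\|u_S-u'_S\|_\infty\le\Lambda\|p(S;\theta)-p(S;\theta')\|_\infty+\Lambda^4\|\beta-\beta'\|_\infty .
\end{equation}

A \emph{block} is a single round if $d=0$. If $d\ge1$, it is a single round together with the rounds of a calibration group. Let $I$ be the set of coordinates of $\theta$ that the block involves. Let $y$ and $P(\theta)$ be its stacked purchase indicators and probabilities. For a power series $f=\sum_\alpha f_\alpha x^\alpha$, put $\|f\|_\rho=\sum_\alpha|f_\alpha|\rho^{|\alpha|}$. This norm is submultiplicative, and it bounds $|f(x)|$ when $\|x\|_\infty\le\rho$.

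\begin{lemma}\label{lem:lin}
There is $\Gamma=\Lambda^{O(1)}$, with $\Gamma\ge\Lambda$, such that the following holds for every block and every $\bar\theta\in\Theta$. Let $J^+$ be the pseudo-inverse of the Jacobian of $P$ at $\bar\theta$. Put $z=J^+(y-P(\bar\theta))$ and $\Delta=(\theta-\bar\theta)_I$. Then $|I|\le\Gamma$, $\|z\|_\infty\le\Gamma$ and $\E z=\Delta+g(\Delta)$. Here each $g_j$ is a known function, given for $\|x\|_\infty\le1/(4\Gamma)$ by a power series that starts in degree two. Its degree-$r$ coefficients have absolute sum at most $\Gamma^r$. In particular, for $\rho\le1/(4\Gamma)$,
\begin{equation}\label{eq:g}
\|g_j\|_\rho\le2\Gamma^2\rho^2,\qquad \|g_j-g_j^{(2)}\|_\rho\le2\Gamma^3\rho^3,\qquad \|\partial_lg_j\|_\rho\le4\Gamma^2\rho ,
\end{equation}
where $g_j^{(2)}$ is the quadratic part.
\end{lemma}
\begin{proof}
By \eqref{eq:cal} and \eqref{eq:inv}, the Jacobian satisfies $\|Jx\|_\infty\ge\Lambda^{-O(1)}\|x\|_\infty$ in the interior of $\Theta$, and by continuity on all of $\Theta$. All dimensions are $\Lambda^{O(1)}$, so $J^+$ is a left inverse of norm $\Lambda^{O(1)}$. Put $g(x)=J^+(P(\bar\theta+x)-P(\bar\theta))-x$. By Cauchy's estimate, each degree-$r$ Taylor coefficient of $P$ is at most $\Lambda^{r+1}$, and there are at most $|I|^r$ monomials of degree $r$. This gives the coefficient bound. Summing over $r$ gives \eqref{eq:g}.
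\end{proof}

\subsection{Proof of Lemma~\ref{lem:warm}}

Each absorbed round contributes one residual, and there is room for $NMt$ residuals. Whether a round is assigned to a given item and level is decided before its choice is seen. Apply the Azuma--Hoeffding inequality to each of the $NM$ batches. With probability at least $1-\delta/(3N)$, the mean of $y_{kj}-p_j(S_k;\theta)$ over every completed batch is at most $\eta/(4\Lambda)$ in modulus. Using $\bar\beta$ in place of $\beta$ changes each residual by at most $\eta/(4\Lambda)$.

We claim that an item at level $\lambda$ has error at most $\eta_\lambda=\eta/2+\Lambda(1-\Lambda^{-3})^\lambda$. This is true at level $0$. Consider a round assigned to $j$ at level $\lambda$. All its items have level at least $\lambda$, so by induction they have errors at most $\eta_\lambda$. For an averaged Jacobian $\bar J$,
\[
\bar u_j-u_j+\Lambda^{-2}\big(p_j(S_k;u,\beta)-p_j(S_k;\bar u,\beta)\big)=\sum_{l\in S_k}\big(\mathbf 1\{l=j\}-\Lambda^{-2}\bar J_{jl}\big)(\bar u_l-u_l).
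\]
The coefficients on the right are nonnegative and sum to at most $1-\Lambda^{-3}$. Averaging over the batch, the new error is at most $(1-\Lambda^{-3})\eta_\lambda+\Lambda^{-3}\eta/2=\eta_{\lambda+1}$. Projection does not increase it. Finally, $\eta_M\le\eta$. \qed

\subsection{Adaptive Logs with a Known Law}

Fix $i$. Algorithm~\ref{alg} needs at most $m_0+NMt\le CL^2(\eps^{-2}+N\eps^{-2/3})$ rounds containing $i$. For the analysis, append rounds showing $\{i\}$ to the log, so that the algorithm always finishes. This does not change its output when $n_i$ meets the threshold. We show that the error exceeds $\eps$ with probability at most $\delta/N$.

Let $\E_k$ denote expectation given everything that precedes the choice in the $k$th unabsorbed round. Call $k$ \emph{good} if $|\Delta_j|\le\eta$ for all $j\in S_1\cup\dots\cup S_k$ and $\|b_{k'}\|_\infty\le1/\gamma$ for all $k'<k$. Goodness is predictable, and the good rounds form an initial segment. In a good round $|a_{kj}|\le2$. So the entries of $\sum_ja_{kj}H_{kj}$, which is supported on $S_k\times S_k$, have absolute sum at most $A:=2\Gamma^3$. Note that $8A\eta\le1$.

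\paragraph{Step 1: The quadratic part stays bounded.} Fix an item $l$ and put
\[
\chi_k=\mathbf 1\{l\in S_k\},\qquad \nu_k=\sum_{k'\le k}\chi_{k'},\qquad q_k=\sum_j|Q_{k,lj}|,\qquad s_k=\gamma\sum_{j\in S_k}|Q_{k-1,lj}| .
\]
Before the new term is added, the update multiplies $Q_{lj}$ by $1-\gamma\chi_k-\gamma\mathbf 1\{j\in S_k\}\ge0$. Hence, in a good round,
\[
q_k\le(1-\gamma\chi_k)q_{k-1}-s_k+A\chi_k .
\]
It follows that $q_k\le A/\gamma$ and $s_k\le A$. Unrolling the recursion and using $q_k\ge0$ also gives
\begin{equation}\label{eq:tele}
\sum_{k'\le k}(1-\gamma)^{\nu_k-\nu_{k'}}s_{k'}\le A\sum_{k'\le k}(1-\gamma)^{\nu_k-\nu_{k'}}\chi_{k'}\le A/\gamma .
\end{equation}

\paragraph{Step 2: The linear part stays bounded.} Let $X_k=2\gamma(Q_{k-1}z_k)_l$, so that
\[
b_{k,l}=\sum_{k'\le k}(1-\gamma)^{\nu_k-\nu_{k'}}X_{k'} .
\]
In a good round, $\|\E_kz_k\|_\infty\le2\eta$ by \eqref{eq:g}. Therefore $|X_k|\le2\Gamma s_k$ and $|\E_kX_k|\le4\eta s_k$.

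The discount depends on future assortments, so we fix its endpoint. For $\nu\in\{0,\dots,m_0\}$, define the predictable weights
\[
\omega_k=(1-\gamma)^{\nu-\nu_k}\,\mathbf 1\{\nu_k\le\nu,\ k\text{ good}\}.
\]
Applying \eqref{eq:tele} at the last $k$ with $\omega_k>0$ gives $\sum_k\omega_ks_k\le A/\gamma$. Consequently,
\[
\sum_k\omega_k|\E_kX_k|\le\frac{4\eta A}{\gamma}\le\frac1{2\gamma},\qquad \sum_k(2\Gamma\omega_ks_k)^2\le\frac{4\Gamma^2A^2}{\gamma}.
\]
We use the maximal Azuma--Hoeffding inequality with predictable ranges. It shows that some partial sum of $\omega_k(X_k-\E_kX_k)$ exceeds $1/(2\gamma)$ in modulus with probability at most
\[
2\exp\big(-1/(32\Gamma^2A^2\gamma)\big)\le2\exp(-\Gamma^7L).
\]
Since $\log(m_0+1)\le\Gamma^6L$, a union bound over $l$ and $\nu$ costs at most $\delta/(3N)$. Outside this event, taking $\nu=\nu_k$ shows that $\|b_k\|_\infty\le1/\gamma$ whenever $k$ is good. Together with Lemma~\ref{lem:warm}, this shows that with probability at least $1-2\delta/(3N)$ all rounds are good and $\|b_{m_0}\|_\infty\le1/\gamma$.

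\paragraph{Step 3: The error.} Let $f_k(x)=c_k+b_k^\top x+x^\top Q_kx$. The updates give the polynomial identity
\[
f_k(x)-f_{k-1}(x)-x_i=\sum_{j\in S_k}a_{kj}\big(z_{kj}-x_j-x^\top H_{kj}x\big)+2\gamma\sum_{j\in S_k}(Q_{k-1}x)_j\,(z_{kj}-x_j).
\]
Evaluate it at $x=\Delta$ in a good round. Only mature items are involved, so the coefficients are predictable. Step~1 gives $|2\gamma(Q_{k-1}\Delta)_j|\le2A\eta\le1$. By \eqref{eq:g}, the conditional mean of the right side is at most
\[
2\Gamma\cdot2\Gamma^3\eta^3+\Gamma\cdot2A\eta\cdot2\Gamma^2\eta^2\le9\Gamma^6\eta^3
\]
in modulus. The right side ranges over an interval of length at most $6\Gamma^2$. By the Azuma--Hoeffding inequality, its centered sum over the good rounds is at most $9\Gamma^2\sqrt{m_0L}$ in modulus, except with probability $\delta/(3N)$.

Steps~1 and~2 bound the bias that is still outstanding at the end:
\[
|f_{m_0}(\Delta)-c_{m_0}|\le N\eta/\gamma+NA\eta^2/\gamma\le2N\eta/\gamma .
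\]
Summing the identity over $k$ and dividing by $m_0$, we obtain
\[
|\widehat u_i-u_i|=\Big|\frac{c_{m_0}}{m_0}-\Delta_i\Big|\le9\Gamma^2\sqrt{\frac L{m_0}}+9\Gamma^6\eta^3+\frac{2N\eta}{\gamma m_0}\le\big(9\Gamma^{-9}+9\Gamma^{-15}+2\Gamma^{-7}\big)\eps\le\eps .
\]
A union bound over $i$ proves Proposition~\ref{prop:est} in this case. \qed

\subsection{Adaptive Logs with Unknown Parameters}\label{app:ls}

Here a standard least-squares argument suffices. Keep only the first $m$ occurrences of each assortment. This selection is predictable and preserves the condition $\cov(\{i\})\ge m$. It leaves at most $n'=m(N+1)^K$ rounds. Let $\widehat\theta$ minimize $\sum_k\|(y_{kj})_{j\in S_k}-p(S_k;\theta')\|_2^2$ over $\theta'$ in a grid $\mathcal G\subset\Theta$ of mesh $1/(\Lambda^5n')$.

For $\theta'\in\mathcal G$, put $D_k=p(S_k;\theta')-p(S_k;\theta)$ and $W(\theta')=\sum_k\|D_k\|_2^2$. The inner product of $D_k$ with the centered purchase indicators has conditional mean zero and ranges over an interval of length at most $2\|D_k\|_2$. Apply Hoeffding's lemma and a union bound. With probability at least $1-\delta$, for all $\theta'\in\mathcal G$, the sum of these inner products is at most $W(\theta')/4+2\ell$ in modulus, where $\ell=\log(2|\mathcal G|/\delta)$.

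The loss of $\theta'$ minus the loss of $\theta$ then lies between $W(\theta')/2-4\ell$ and $3W(\theta')/2+4\ell$. Some grid point has $W\le1$. Hence
\[
W(\widehat\theta)\le3+16\ell\le\Lambda^{O(1)}N\log(\Lambda Nm/\delta).
\]
Summing the square of \eqref{eq:cal} over $m$ disjoint groups gives $\|\widehat\beta-\beta\|_\infty\le\Lambda(W(\widehat\theta)/m)^{1/2}$. Among $m$ rounds containing $i$, one has $\|D_k\|_2^2\le W(\widehat\theta)/m$ at $\theta'=\widehat\theta$. Then \eqref{eq:inv} gives $|\widehat u_i-u_i|\le2\Lambda^5(W(\widehat\theta)/m)^{1/2}$. Both errors are at most $\eps$ for $m=\lceil CLN\eps^{-2}\rceil$. \qed

\subsection{Non-Adaptive Logs}

Condition on the assortments, and fix $i$ with $\cov(\{i\})\ge m=\lceil CL^2(\eps^{-2}+N)\rceil$. Put
\[
\rho=1/(128\Gamma^3),\qquad \eta=\rho/32,\qquad q=\lceil\log_4(2/\eps)\rceil,\qquad T=\lceil C_0q\Gamma^2\eta^{-2}L\rceil ,
\]
where $C_0$ is a large absolute constant. The constants can be chosen so that the exceptional events below have total probability at most $\delta/N$.

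\paragraph{Preparing the Data.} Let $m'=\lfloor m/(4\Lambda)\rfloor$. If $d\ge1$, choose $2m'$ disjoint calibration groups. They use at most $m/2$ rounds. Apply the least-squares estimator of Appendix~\ref{app:ls} to $m'$ of them, which gives $\bar\beta$ with $\|\bar\beta-\beta\|_\infty\le\eta/(4\Lambda^4)$. Combine each remaining group with an unused round containing $i$, to form $m'$ disjoint blocks. If $d=0$, take $m'$ rounds containing $i$ as the blocks.

Read the blocks in order. If a block contains an immature item, absorb one of its rounds containing such an item and discard the block. Next, while some coordinate occurs in at least one but fewer than $T$ remaining blocks, delete those blocks. In total, at most $NMt+(N+d)T$ blocks are lost. So $m_1\ge m'/2$ blocks remain.

All these selections depend only on the assortments. We may therefore condition on $\bar\theta=(\bar u,\bar\beta)$, and the vectors $z_k$ of Lemma~\ref{lem:lin} remain independent. By Lemma~\ref{lem:warm}, $|\Delta_j|\le\eta$ for every coordinate $j$ that still occurs. Let $\deg_j\ge T$ be the number of remaining blocks that involve $j$.

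Assign the blocks independently and uniformly to $q$ folds. By Chernoff's bound, each $j$ occurs between $\deg_j/(2q)$ and $2\deg_j/q$ times in every fold. Let $Z_j^s$ and $G_j^s$ be the averages of $z_{kj}$ and of the series $g_{kj}$ over the blocks of fold $s$ that involve $j$. Then $\E Z_j^s=\Delta_j+G_j^s(\Delta)$. By Hoeffding's inequality, $|Z_j^s-\E Z_j^s|\le\eta$ for all $j$ and $s$. Together with \eqref{eq:g}, this gives
\begin{equation}\label{eq:two}
\|Z_j^s-G_j^s\|_\rho\le2\eta+4\Gamma^2\rho^2\le\frac\rho8,\qquad
\sum_j\deg_j\|\partial_lG_j^s\|_\rho\le\frac{2\deg_l}q\cdot\Gamma\cdot2q\cdot4\Gamma^2\rho=\frac{\deg_l}8 .
\end{equation}
For the second bound, note that only the blocks of fold $s$ that involve $l$ contribute, and each has at most $\Gamma$ coordinates.

\paragraph{Removing the Bias to All Orders.} For a power series $f$, define $D_jf(x)=\int_0^1(\partial_jf)(\lambda x)\,d\lambda$. Thus $D_jx^\alpha=(\alpha_j/|\alpha|)x^{\alpha-e_j}$ for $\alpha\neq0$. Comparing coefficients gives
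\begin{equation}\label{eq:D}
f(x)=f(0)+\sum_jx_jD_jf(x),\qquad \|D_jf\|_\rho\le\|\partial_jf\|_\rho,\qquad \sum_j\|\partial_lD_jf\|_\rho\le\frac{\|\partial_lf\|_\rho}{\rho}.
\end{equation}
Let $o$ be either $i$ or a coordinate of $\beta$, so that $\deg_o=m_1$. Define
\[
f_0(x)=x_o,\qquad f_s(x)=f_{s-1}(0)+\sum_jD_jf_{s-1}(x)\big(Z_j^s-G_j^s(x)\big),
\]
and output $\widehat\theta_o=\bar\theta_o+f_q(0)$. By the product rule, \eqref{eq:two} and \eqref{eq:D},
\[
\|\partial_lf_s\|_\rho\le\tfrac18\|\partial_lf_{s-1}\|_\rho+\sum_j\|\partial_jf_{s-1}\|_\rho\,\|\partial_lG_j^s\|_\rho .
\]
Induction now gives $\|\partial_lf_s\|_\rho\le4^{-s}\deg_l/m_1$. Since $\sum_l\deg_l\le\Gamma m_1$, we obtain
\[
|f_q(\Delta)-f_q(0)|\le\rho\Gamma4^{-q}\le\eps/2 .
\]

It remains to compare $f_q(\Delta)$ with $f_0(\Delta)=\Delta_o$. By \eqref{eq:D},
\[
f_s(\Delta)-f_{s-1}(\Delta)=\sum_jD_jf_{s-1}(\Delta)\,(Z_j^s-\E Z_j^s).
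\]
Condition on the earlier folds, on the event that they satisfy \eqref{eq:two}. The right side is then a sum of at most $2m_1/q$ independent centered terms, one for each block of fold $s$. Each term is a linear function of $z_k$ whose coefficients have absolute sum at most $2q\Gamma4^{1-s}/m_1$. By Hoeffding's inequality, the sum is $O(4^{-s}\Gamma^2\sqrt{qL/m_1})$ for all $s$ and $o$ simultaneously.

Summing over $s$ gives $|f_q(\Delta)-\Delta_o|=O(\Gamma^2\sqrt{qL/m_1})\le\eps/2$. Hence $|\widehat\theta_o-\theta_o|\le\eps$. Take $\widehat\beta$ from the run for any one item. A union bound over $i$ completes the proof of Proposition~\ref{prop:est}. \qed

\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

Raising all utilities in $S$ by the same amount is equivalent to lowering $u_0$. So the sum in Assumption~\ref{ass}(ii) equals $-\partial p_j/\partial u_0$. In (a) and (b), choose $\omega$ such that $\max_{l\in S\cup\{0\}}|W_l|\le\omega$ with probability at least $1/2$ for every $S$.

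(a) Write $\xi=\sigma Z+W$, where $Z$ is standard Gaussian and $W$ is an independent Gaussian vector. We can take $\omega=O(\sqrt{\log2K})$. Given $W$, $p_j$ is the integral of a shifted Gaussian density over a fixed cone. So $p_j$ is entire in $u$, with modulus at most $\exp(\|\mathrm{Im}\,u\|_2^2/(2\sigma^2))$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $a_l=(u_l+W_l)/\sigma$. Then
\[
-\frac{\partial p_j}{\partial u_0}=\frac1\sigma\,\E\int\varphi(x-a_j)\,\varphi(x-a_0)\prod_{l\in S\setminus\{j\}}\Phi(x-a_l)\,dx .
\]
Restrict to the event $\max_l|W_l|\le\omega$ and to the unit interval that starts at $(B+\omega)/\sigma+\sqrt{2\log2K}$. There the product is at least $1/2$, and each density is at least $(2K)^{-O(1)}$.

(b) Here $p_j=\E P_j$, where $P_j=e^{u_j+W_j}/\sum_{l\in S\cup\{0\}}e^{u_l+W_l}$. If all $|\mathrm{Im}\,u_l|\le1$, the real part of the denominator is at least half the sum of the moduli of its terms. So $p_j$ is holomorphic there and $|p_j|\le2$. Also,
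\[
-\partial p_j/\partial u_0=\E[P_jP_0]\ge\frac{e^{-4(B+\omega)}}{2(K+1)^2},
\]
and we can take $\omega=O(\log2K)$.

(c) For a nest $G$, put $V_G=\sum_{l\in S\cap G}e^{u_l/\beta_G}$ and $P_G=\sum_{l\in S\cap G}p_l$. The model is given by $P_G/p_0=V_G^{\beta_G}$ and $p_j/P_G=e^{u_j/\beta_G}/V_G$ for $j\in S\cap G$. Under complex perturbations of size $c/\log2K$, with $c$ depending on $B$ and $\beta_{\min}$, each $e^{u_l/\beta_G}$ and each $V_G^{\beta_G}$ changes by a factor close to one. This gives (i). All choice probabilities are at least $(2K)^{-O(1)}$ and $-\partial p_j/\partial u_0=p_jp_0$, which gives (ii). Finally, if $\emptyset\ne S'\cap G\subsetneq S\cap G$, then the inversion of \citet{berry1994} gives
\[
\beta_G=\frac{\log\big(P_G(S)/p_0(S)\big)-\log\big(P_G(S')/p_0(S')\big)}{\log P_G(S)-\log\sum_{j\in S'\cap G}p_j(S)} .
\]
The denominator and all the probabilities in this formula are at least $(2K)^{-O(1)}$. So $\beta_G$ is a $(2K)^{O(1)}$-Lipschitz function of the choice probabilities on $S$ and $S'$, which is \eqref{eq:cal}. \qed

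\end{document}
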